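# Sharp Bounds for Out-of-distribution Generalization When the Sources Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) generalization asks for a classifier that is trained on $K$ source domains and is accurate on an unseen target. Zou, Gong & Liu (2026) showed that empirical risk minimization (ERM) does as well as the best single source under two conditions: all domains share an optimal classifier (RCS), and all source samples share an empirical risk minimizer (empirical RCS). We remove the first condition and prove a rate that can be polynomially faster. ERM adds up the information in all sources, and all but $O(d)$ of them count as noiseless, where $d$ is the VC dimension. For sources with equal parameters and $N$ examples in total, the rate changes from $(d\ln N/N)^{1/((2-\beta)\rho)}$ to $(d\ln N/N)^{1/\rho}$ at $K\asymp d$. Here $\beta$ is the noise exponent and $\rho$ is the transfer exponent. For $\beta>0$, we show that both rates, including their logarithms, and the order of the threshold are optimal over all learners for worst-case VC classes. We also give an optimistic bound that needs neither condition.

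## 1. Introduction

### 1.1. Background

Training data often come from several domains, none of which is the domain where the classifier will be used. Many algorithms have been designed for this problem, yet plain ERM is hard to beat on the DomainBed benchmark (Gulrajani & Lopez-Paz, 2021).

Zou et al. (2026) proposed an explanation. Suppose that source $i$ has $n_i$ examples, noise exponent $\beta_i$ and transfer exponent $\rho_i$. Under the relaxed covariate shift (RCS) condition and its empirical version, their Theorem 5.12 bounds the target excess risk of ERM by

$$\tilde O\Big(\min_{i\in[K]}(d/n_i)^{\frac{1}{(2-\beta_i)\rho_i}}\Big).\tag{1}$$

This bound uses only one source. It also requires RCS, which cannot be checked from data. Moreover, the instances in the accompanying lower bound are not shown to satisfy empirical RCS. Two questions therefore remain.

> **Fundamental Questions**
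> 1. How small is the optimal target excess risk when the source samples share an empirical risk minimizer?
> 2. Does ERM attain it, and what can be guaranteed when the samples only nearly agree?

### 1.2. Overview of the Main Results

Let $\alpha_i$ bound the target excess risk of an optimal classifier of source $i$, and let $N=\sum_i n_i$. A hypothesis with target excess risk $\varepsilon$ has excess risk at least $t_i\asymp(\varepsilon-\alpha_i)_+^{\rho_i}$ on source $i$. Let $r(k,B)$ be the largest $\varepsilon$ for which

$$\min_{|I|\le k}\Big\{\sum_{i\in I}n_it_i^{2-\beta_i}+\sum_{i\notin I}n_it_i\Big\}\le B.$$

Noise enters this expression through at most $k$ sources.

**Theorem 1.1** (Lower Bound, Informal Version of Theorem 4.3 and Corollary 4.4). *Suppose the noise exponents are bounded away from zero and the rate is polynomially small in $N$. For some class of VC dimension at most $d$, every learner has target excess risk $\Omega(r(cd,\,cd\ln N))$ with constant probability on some instance. This instance satisfies RCS, and it satisfies empirical RCS with probability at least $9/10$.*

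**Theorem 1.2** (Upper Bound, Informal Version of Theorem 5.1). *For every class of VC dimension at most $d$, with high probability, empirical RCS implies that ERM has target excess risk at most $r(c'd,\,c'd\ln N)$. RCS is not needed.*

The constants do not depend on $K$. When all sources have the same parameters $(n,\beta,\rho,\alpha)$, the results compare as follows.

| Result | Conditions | Target excess risk |
|---|---|---|
| Zou et al. (2026) | RCS, empirical RCS, $\alpha=0$ | $\tilde O\big((d/n)^{1/((2-\beta)\rho)}\big)$ |
| Hanneke & Kpotufe (2022) | RCS, $\alpha=0$ | $\tilde O\big((d/N)^{1/((2-\beta)\rho)}\big)$ |
| Corollary 5.2, $K\le c_2d$, $\beta>0$ | empirical RCS | $\Theta\big(\alpha+(d\ln N/N)^{1/((2-\beta)\rho)}\big)$ |
| Corollary 5.2, $K\ge c_1d$ | empirical RCS | $\Theta\big(\alpha+(d\ln N/N)^{1/\rho}\big)$ |

This paper makes three **contributions**.

- We prove a lower bound on instances that satisfy both RCS and empirical RCS (Theorem 4.3).
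- We prove the corresponding upper bound for ERM without RCS (Theorem 5.1). With enough sources and no noise assumption, it doubles the exponent in (1).
- We extend the guarantee to every hypothesis and to samples that disagree, using an observable measure of disagreement (Theorem 5.5).

Sections 2 and 3 cover earlier work and definitions. Sections 4 and 5 state the lower and upper bounds, and Section 6 discusses their scope. Full proofs are in the appendices.

## 2. Related Works

### 2.1. OOD Generalization

One line of theory looks for predictors that are invariant across domains (Arjovsky et al., 2019). Another draws the domains from a common distribution (Blanchard et al., 2011). Zheng (2026) studies how the number of domains trades off against the sample size per domain. We use the model of Zou et al. (2026), the work closest to ours, in which the domains are fixed and no target data are available.

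### 2.2. Transfer Exponent

Transfer exponents and RCS are due to Hanneke & Kpotufe (2019). Under RCS and a common noise exponent, Hanneke & Kpotufe (2022) found the multi-source minimax rate up to logarithms. Their rate already combines sources, so it is a stronger benchmark than (1). They attain it by pooling when $\beta=1$, and by using a known ranking of the sources in general. They also show that it cannot always be attained from the samples alone. Hanneke & Xu (2026) extend this impossibility to arbitrarily large samples per source.

On the observable event of empirical RCS, we show that ERM attains this benchmark with no side information and can beat it polynomially. The earlier lower bounds are not restricted to that event, so there is no conflict.

For a single distribution, Hanneke, Wang & Xu (2026) removed the logarithm from the Tsybakov-noise bound of Massart & Nédélec (2006). In our setting the logarithm is necessary, even for improper learners. Appendix C credits the tools used in our proofs.

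## 3. Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The letters $c,c'$ denote positive universal constants that may change between occurrences. We make the usual measurability assumptions.

**Setups.** Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. For $z=(x,y)$, put $\ell_h(z)=\mathbb 1[h(x)\ne y]$. The risk and excess risk under $P$ are

$$R_P(h)=\mathbb E_P\,\ell_h,\qquad \mathcal E_P(h)=R_P(h)-\inf_{h'\in\mathcal H}R_P(h').$$

The learner receives independent samples $S_i\sim P_i^{n_i}$, with $n_i\ge1$, and is evaluated by $\mathcal E_Q$. For $\delta\in(0,1)$, put

$$S=(S_1,\dots,S_K),\qquad N=\sum_i n_i,\qquad D=d\ln(3N)+\ln(1/\delta).$$

**Definition 3.1** (Relaxed Bernstein Class Condition, Zou et al., 2026). A distribution $P$ satisfies the *RBCC* with parameters $(\beta,C)$ if the set $\mathcal H_P$ of its risk minimizers is nonempty and

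$$\inf_{h^*\in\mathcal H_P}P(h\ne h^*)\le C\,\mathcal E_P(h)^\beta\qquad\text{for all }h\in\mathcal H.$$

For $\beta=0$ and $C\ge1$, this places no restriction on the noise.

**Definition 3.2** (Transfer Exponent, after Hanneke & Kpotufe, 2019; Zou et al., 2026). We say that $P$ transfers to $Q$ with parameters $(\rho,\alpha,C)$ if some $h_P^*\in\mathcal H_P$ satisfies $\mathcal E_Q(h_P^*)\le\alpha$ and

$$\mathcal E_Q(h)-\mathcal E_Q(h_P^*)\le C\,\mathcal E_P(h)^{1/\rho}\qquad\text{for all }h\in\mathcal H.$$

The displayed condition is void when $\rho=\infty$.

**Definition 3.3** (RCS and Empirical RCS). *RCS* holds if $P_1,\dots,P_K,Q$ have a common risk minimizer in $\mathcal H$. Let $L_i(h)$ be the number of mistakes of $h$ on $S_i$, and put

$$\Delta_i(h)=L_i(h)-\min_{h'\in\mathcal H}L_i(h'),\qquad \Delta(h)=\sum_i\Delta_i(h).$$

*Empirical RCS*, written $\mathsf{ERCS}$, is the event that $\Delta(h)=0$ for some $h\in\mathcal H$.

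## 4. Lower Bounds

**Definition 4.1** ($\mathcal P$ Class). Fix $C\ge1$ and, for each $i$, parameters $\beta_i,\alpha_i\in[0,1]$ and $\rho_i\in(0,\infty]$. The class $\mathcal P$ consists of the tuples $(P_1,\dots,P_K,Q)$ in which each $P_i$ satisfies the RBCC with $(\beta_i,C)$ and transfers to $Q$ with $(\rho_i,\alpha_i,C)$.

Zou et al. also impose the RBCC on $Q$. Our results hold with or without it, because the upper bounds do not use it and the targets in the lower bound are noiseless.

**Definition 4.2** (Rate Function). For $\varepsilon\in[0,1]$, let $t_i(\varepsilon)=((\varepsilon-\alpha_i)_+/C)^{\rho_i}$, with $t_i(\varepsilon)=0$ if $\rho_i=\infty$. For $k,B\ge0$, define

$$\Phi_k(\varepsilon)=\min_{I\subseteq[K],\,|I|\le k}\Big\{\sum_{i\in I}n_it_i(\varepsilon)^{2-\beta_i}+\sum_{i\notin I}n_it_i(\varepsilon)\Big\},$$

$$r(k,B)=\max\{\varepsilon\in[0,1]:\Phi_k(\varepsilon)\le B\}.$$

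The function $\Phi_k$ is continuous and nondecreasing, and it vanishes at $0$. Hence $r$ is well defined, and it is nondecreasing in both arguments. By Definition 3.2, every $h\in\mathcal H$ satisfies

$$\mathcal E_Q(h)\ge\varepsilon\quad\Longrightarrow\quad\mathcal E_{P_i}(h)\ge t_i(\varepsilon)\ \text{ for all }i.\tag{2}$$

The minimax rate under empirical RCS is

$$\mathfrak R=\sup_{\mathrm{VCdim}(\mathcal H)\le d}\ \inf\Big\{\varepsilon\ge0:\ \exists\hat h,\ \ \sup_{\mathcal P}\mathbb P\big[\mathsf{ERCS},\ \mathcal E_Q(\hat h)>\varepsilon\big]\le\tfrac14\Big\}.$$

Here the learner $\hat h$ may be improper and randomized, and it may know all the parameters.

**Theorem 4.3** (Lower Bound). *Let $\varepsilon\in(0,1]$, $I\subseteq[K]$ and $q\ge2$. Write $t_i=t_i(\varepsilon)$ and $m=|I|+1$. Suppose that $t_i\le1/q$ for all $i$ and*

$$m\ln(qm)+\sum_{i\in I}n_i\max\{t_i^{2-\beta_i},\,qt_i^2\}+\sum_{i\notin I}n_it_i\le\frac{d\ln q}{64}.\tag{3}$$

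*Then there is a finite class $\mathcal H$ of VC dimension at most $d$ with the following property. For every learner $\hat h$, some tuple in $\mathcal P$ satisfies RCS and*

$$\mathbb P[\mathsf{ERCS}]\ge\frac9{10},\qquad\mathbb P\Big[\mathsf{ERCS},\ \mathcal E_Q(\hat h)\ge\frac\varepsilon2\Big]\ge\frac13.$$

*In particular, $\mathfrak R\ge\varepsilon/2$.*

**Corollary 4.4.** *Suppose that $\rho_i\ge1$ for all $i$.*

*(a) If $d$ exceeds a universal constant, then $\mathfrak R\ge\frac14\,r(cd/\ln d,\ cd)$.*

*(b) For each $\gamma\in(0,1]$ there are $c_\gamma,d_\gamma>0$ such that, if $N\ge d\ge d_\gamma$ and all $\beta_i\ge\gamma$, then*

$$\mathfrak R\ge\tfrac12\min\big\{r\big(c_\gamma d,\ c_\gamma d\ln(3N)\big),\ N^{-\gamma}\big\}.$$

*Proof Sketch of Theorem 4.3.* The target depends on one hidden bit. Each source in $I$ has its own block of the input space, and the remaining sources share one noiseless block. On each block, the hypotheses are hyperplanes over a finite field.

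A small fraction of the hyperplanes force the value of the bit, and the true hyperplane is one of them. This gives the transfer exponents. The samples are too small to reveal the true hyperplanes, so they do not reveal the bit. The empirical minimizer of each noisy source is nearly uniform, so it rarely forces the bit. These minimizers can therefore be combined into one hypothesis, which gives empirical RCS. Appendix A has the details.

## 5. Upper Bounds

We analyze the same algorithm as Zou et al. (2026):

$$\hat h_{\rm ERM}\in\arg\min_{h\in\mathcal H}\frac1K\sum_{i=1}^K\frac{L_i(h)}{n_i}.$$

On $\mathsf{ERCS}$, every such minimizer has $\Delta(\hat h_{\rm ERM})=0$. The same holds for any other positive weighting of the sources.

### 5.1. The Case of Empirical RCS

**Theorem 5.1** (Upper Bound for ERM). *There is a universal constant $c$ such that, for every tuple in $\mathcal P$, with probability at least $1-\delta$, every $h\in\mathcal H$ with $\Delta(h)=0$ satisfies*

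$$\mathcal E_Q(h)\le r\big(c\,(d+\ln(1/\delta)),\ c\,CD\big).$$

*In particular, the bound applies to $\hat h_{\rm ERM}$ whenever empirical RCS holds.*

Under the conditions of Corollary 4.4(b), we obtain

$$\tfrac12\min\big\{r(c_\gamma d,\,c_\gamma d\ln(3N)),\,N^{-\gamma}\big\}\ \le\ \mathfrak R\ \le\ r(cd,\,cCd\ln(3N)).$$

When the rate is below $N^{-\gamma}$, ERM is therefore optimal up to a factor of $2$ and constant factors in the arguments of $r$. It needs no knowledge of the parameters. For equal sources the rate is explicit.

**Corollary 5.2** (Phase Transition). *Suppose all sources have parameters $(n,\beta,\rho,\alpha)$ with $\rho<\infty$. If $d\ge d_0$ and $N=Kn\ge d^2$, then*

$$\mathfrak R\asymp\begin{cases}\alpha+\left(\dfrac{d\ln N}{N}\right)^{1/\rho}&\text{if }K\ge c_1d,\\[3mm]\alpha+\left(\dfrac{d\ln N}{N}\right)^{1/((2-\beta)\rho)}&\text{if }K\le c_2d\text{ and }\beta>0.\end{cases}$$

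*ERM attains both rates. The constant $c_1$ is universal, $c_2$ and $d_0$ depend only on $\beta$, and the implied constants depend only on $\beta,\rho,C$.*

*Remark* 5.3 (Recovering Earlier Rates). Since $t_i\le1$, we have $\Phi_k\ge\sum_in_it_i^{2-\beta_i}$. Keeping one term gives

$$r(k,B)\le\min_i\Big\{\alpha_i+C(B/n_i)^{\frac1{(2-\beta_i)\rho_i}}\Big\}.$$

This recovers (1) and extends it to $\alpha_i>0$. Next suppose that all $\alpha_i=0$ and all $\beta_i=\beta$. For $J\subseteq[K]$, put $N_J=\sum_{i\in J}n_i$ and $\bar\rho_J=\sum_{i\in J}n_i\rho_i/N_J$. Jensen's inequality gives

$$r(k,B)\le C\min_{J\ne\emptyset}(B/N_J)^{\frac1{(2-\beta)\bar\rho_J}},$$

which recovers the rate of Hanneke & Kpotufe (2022). Theorem 5.1 also applies to any fixed subfamily of sources, so $N$ need only count the examples in that subfamily.

*Remark* 5.4 (On the Tightness of (1)). Zou et al. describe (1) as tight under RCS and empirical RCS. Corollary 5.2 shows that this fails for many sources. Fix $d$, $K\ge c_1d$, $\alpha=0$ and $\beta<1$, and let $n\to\infty$. The rate is then of order $(\ln n/n)^{1/\rho}$, which is polynomially smaller than (1). Their unconditional lower bound, Theorem 4.2, is not affected.

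### 5.2. The Case of No RCS Condition

Noisy samples may have no common empirical minimizer. The next result covers this case.

**Theorem 5.5** (Optimistic Bound). *There is a universal constant $c$ such that, for every tuple in $\mathcal P$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\mathcal E_Q(h)\le r\big(cD,\ c\,(CD+\Delta(h))\big).$$

The bound applies to the output of any algorithm that selects from $\mathcal H$. It is smallest for ERM on the pooled sample, which minimizes $\Delta$. For $K\ge2cD$ sources with equal parameters, it gives

$$\mathcal E_Q(h)\le\alpha+C\left(\frac{2c\,(CD+\Delta(h))}{N}\right)^{1/\rho}$$

at every noise level.

## 6. Discussion

**The role of empirical RCS.** Theorem 5.1 does not say that agreement is likely. It says that agreement on a poor hypothesis is unlikely. Because $\Delta(h)$ is determined by the source data, the condition can in principle be checked. The transfer parameters remain assumptions about the unseen target.

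**Remaining gaps.** The lower bounds hold at constant confidence and for a worst-case class of sufficiently large VC dimension. Particular classes may allow faster rates. Outside the settings of Corollaries 4.4(b) and 5.2, logarithmic gaps remain in the arguments of $r$, as in Corollary 4.4(a). We locate the transition in $K$ only up to constants, and we do not claim that Theorem 5.5 is optimal for every value of $\Delta$.

## 7. Conclusion

When the source samples share an empirical risk minimizer, ERM benefits from all sources and pays for label noise in only $O(d)$ of them. No shared population optimum is needed. Lower bounds on instances that satisfy empirical RCS show that this description is sharp in the regimes stated above.

## A. Proofs of the Lower Bounds

*Proof of Theorem 4.3.* Replace $q$ by the largest power of two not exceeding it. This does not increase the left side of (3), and it reduces $\ln q$ by at most a factor of two. So (3) holds with $32$ in place of $64$, and the field $\mathbb F_q$ exists.

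Call source $i$ *idle* if $\rho_i=\infty$ or $\alpha_i\ge\varepsilon/2$, and *active* otherwise. An active source has $t_i>0$ and

$$Ct_i^{1/\rho_i}=\varepsilon-\alpha_i\ge\varepsilon/2.\tag{4}$$

Remove the idle sources from $I$ and from both sums in (3), and update $m$. This preserves the inequality.

**Construction of the Class.** There are $m$ blocks, indexed by $b\in I\cup\{0\}$. Assign each $i\in I$ to block $i$, and set $p_i=\min\{t_i^{\beta_i},1/q\}$. Assign every other active source to block $0$, and set $p_i=t_i$. In both cases,

$$t_i\le p_i\le\min\{t_i^{\beta_i},1/q\}.$$

Define

$$s_b=\sum_{i\text{ assigned to }b}\frac{8n_it_i^2}{p_i},\qquad j_b=\Big\lceil\frac{s_b}{\ln q}\Big\rceil,\qquad l=\Big\lceil\frac{\ln(10^4m)}{\ln q}\Big\rceil,\qquad k_b=j_b+2l.$$

Block $b$ is a copy $\mathcal X_b$ of $\mathbb F_q^{k_b}\times\mathbb F_q$. For $u\in\mathbb F_q^{k_b}$, let $f_u(x,a)=+1$ if $\langle u,x\rangle=a$, and $f_u(x,a)=-1$ otherwise. Choose disjoint sets $U_b^{+},U_b^{-}\subseteq\mathbb F_q^{k_b}$, each of size $q^{j_b+l}$.

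The input space is the disjoint union of the blocks and two points $x_0,x_*$. For $\theta\in\{-1,+1\}$ and $\mathbf u=(u_b)_b$, let $h_{\theta,\mathbf u}$ equal $-1$ at $x_0$, $\theta$ at $x_*$, and $f_{u_b}$ on $\mathcal X_b$. Set

$$\mathcal H=\{h_{\theta,\mathbf u}:\ u_b\notin U_b^{-\theta}\text{ for every }b\}.$$

Suppose that some points of $\mathcal X_b$ are shattered. Requiring the label $+1$ at these points one after another gives a strictly decreasing chain of nonempty affine subspaces of $\mathbb F_q^{k_b}$. So there are at most $k_b$ such points, and

$$\mathrm{VCdim}(\mathcal H)\le1+\sum_bk_b\le\frac{31\,m\ln(qm)+\sum_bs_b}{\ln q}\le d.$$

The last step uses (3), together with $t_i^2/p_i=\max\{t_i^{2-\beta_i},qt_i^2\}$ for $i\in I$.

**Construction of the Distributions.** Let $\mu_b$ be uniform on $\mathcal X_b$. The events $\{f_u=+1\}$ have probability $1/q$ and are pairwise independent under $\mu_b$. Hence the functions

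$$\phi_u=\frac{\mathbb 1[f_u=-1]}{1-1/q}-1$$

satisfy $\mathbb E_{\mu_b}\phi_u=0$ and $\mathbb E_{\mu_b}\phi_u\phi_v=\mathbb 1[u=v]/(q-1)$.

Let source $i$ be assigned to block $b$, and put $w_i=(p_i-t_i)/4$. Define $P_{i,u}$ on $\mathcal X_b$ by the following densities with respect to $\mu_b$:

$$qw_i\ \text{ for the label }+1,\qquad qw_i+qt_i(1+\phi_u)\ \text{ for the label }-1.$$

Their total mass is $q(p_i+t_i)/2\le1$. Put the remaining mass on $(x_0,-1)$.

An instance is indexed by $\theta$ and $\mathbf u\in\prod_bU_b^\theta$. An active source in block $b$ has distribution $P_i=P_{i,u_b}$. An idle source is the point mass at $(x_0,-1)$. The target $Q$ puts mass $\varepsilon/2$ on $(x_*,\theta)$ and the rest on $(x_0,-1)$.

**Verification of RCS and RBCC.** Let $h=h_{\theta',\mathbf v}\in\mathcal H$. For an active source in block $b$, pairwise independence gives $R_{P_i}(h)=qw_i+t_i\mathbb 1[v_b\ne u_b]$. Therefore

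$$\mathcal E_{P_i}(h)=t_i\mathbb 1[v_b\ne u_b],\qquad\mathcal E_Q(h)=\frac\varepsilon2\,\mathbb 1[\theta'\ne\theta].$$

So $h_{\theta,\mathbf u}$ is optimal for every domain. If $v_b\ne u_b$, then

$$P_i(h\ne h_{\theta,\mathbf u})=4w_i(1-1/q)+t_i\le p_i\le t_i^{\beta_i},$$

and otherwise this probability is zero. This proves the RBCC for active sources. For idle sources every hypothesis is optimal, so the RBCC is immediate.

**Verification of the Transfer Exponents.** For an active source, take $h^*_{P_i}=h_{\theta,\mathbf u}$. If $\theta'\ne\theta$, then $v_b\notin U_b^\theta$, so $v_b\ne u_b$. The transfer inequality then follows from (4).

For an idle source with $\rho_i=\infty$, take the same $h^*_{P_i}$. For any other idle source, take a hypothesis with label $-\theta$ at $x_*$. Its target excess risk is $\varepsilon/2\le\alpha_i$, and no hypothesis has a larger one. Thus every instance belongs to $\mathcal P$.

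**Closeness to a Reference Law.** Let $P_i^\circ$ be obtained by replacing $\phi_u$ with $0$, leaving idle sources unchanged. Put $\mathbb P^\circ=\prod_i(P_i^\circ)^{n_i}$. For an active source, summing over the support of $P_i^\circ$ gives

$$\sum_z\frac{P_{i,u}(z)P_{i,v}(z)}{P_i^\circ(z)}=1+\frac q{q-1}\cdot\frac{t_i^2}{w_i+t_i}\,\mathbb 1[u=v]\le1+\frac{8t_i^2}{p_i}\,\mathbb 1[u=v].$$

Let $\bar{\mathbb P}_\theta$ be the law of $S$ when the $u_b$ are independent and uniform on $U_b^\theta$. Expanding the square of its likelihood ratio gives

$$1+\chi^2(\bar{\mathbb P}_\theta\,\|\,\mathbb P^\circ)\le\prod_b\Big(1+\frac{e^{s_b}}{|U_b^\theta|}\Big)\le\exp(mq^{-l})\le\exp(10^{-4}).$$

Hence $\mathrm{TV}(\bar{\mathbb P}_\theta,\mathbb P^\circ)\le\frac12\sqrt{\chi^2}\le0.006$ for both values of $\theta$.

**Verification of Empirical RCS.** For $i\in I$, consider the vectors $v\in\mathbb F_q^{k_i}$ for which $f_v$ makes the fewest mistakes on the part of $S_i$ in $\mathcal X_i$. Let $E$ be the event that, for every $i\in I$, some such minimizer $\hat u_i$ lies outside $U_i^+\cup U_i^-$.

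The map $(x,a)\mapsto(x,a+\langle v,x\rangle)$ preserves $P_i^\circ$ and translates the set of minimizers by $v$. Under $\mathbb P^\circ$, a uniformly chosen minimizer is therefore uniform on $\mathbb F_q^{k_i}$. It follows that

$$\mathbb P^\circ(E^c)\le2mq^{-l}\le2\cdot10^{-4}.$$

Now fix an instance $(\theta,\mathbf u)$ and suppose that $E$ occurs. The hypothesis with bit $\theta$, vector $u_0$ on block $0$, and vector $\hat u_i$ on each block $i\in I$ belongs to $\mathcal H$. It minimizes $L_i$ for every $i\in I$. Almost surely it makes no mistakes on the other sources, since these are idle or have $w_i=0$. So $E$ implies $\mathsf{ERCS}$ almost surely.

**Choice of the Instance.** Draw $\theta$ uniformly, and then draw $\mathbf u$ as above. The average probability of $E^c$ is at most $0.01$. By Markov's inequality, the instances with $\mathbb P(E)<0.9$ have prior mass at most $0.1$.

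Since $\mathbb P^\circ$ does not depend on $\theta$, the average probability of $E\cap\{\hat h(x_*)\ne\theta\}$ is at least $\frac12\mathbb P^\circ(E)-0.006\ge0.49$. Hence some instance has $\mathbb P(E)\ge0.9$ and gives this event probability at least $0.39$. On this event, $\mathcal E_Q(\hat h)\ge\varepsilon/2$. $\square$

*Proof of Corollary 4.4.* Since $\rho_i\ge1$, we have $t_i(\varepsilon)\le\varepsilon$. In each part, let $I$ attain the minimum in $\Phi_k(\varepsilon)$, where $k$ is the first argument of $r$.

(a) Take $q=2$ and $\varepsilon=\frac12r(cd/\ln d,cd)$. Then $t_i\le1/2$, and the left side of (3) is at most $(cd/\ln d+1)\ln(2d)+2cd$. So (3) holds for small $c$ and large $d$.

(b) Let $\varepsilon$ be the stated minimum, and take $q=N^{\gamma^2}$, which is at least $2$ for large $d_\gamma$. Then $t_i\le t_i^{\beta_i}\le1/q$, so $qt_i^2\le t_i^{2-\beta_i}$. The left side of (3) is at most $2(c_\gamma d+1)\ln N+c_\gamma d\ln(3N)$. This is at most $\gamma^2d\ln N/64$ for small $c_\gamma$ and large $d_\gamma$. $\square$

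## B. Proofs of the Upper Bounds

We use the following standard facts.

- *Sauer's lemma.* On any $T$ points, $\mathcal H$ has at most $\sum_{j\le d}\binom Tj\le(T+1)^d$ labelings.
- *The VC inequality* (Devroye et al., 1996, Theorem 12.5). Suppose a family of sets has at most $s$ traces on any $T$ points. Then the empirical measure of $T$ independent draws is uniformly within $u$ of the true measure on that family, except with probability at most $8se^{-Tu^2/32}$.
- *Pinsker's inequality.* $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- *Change of measure.* $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^f$.

### B.1. Two Preliminary Lemmas

**Lemma B.1.** *If $Z$ is a sum of independent centered variables, each bounded by $2$ in absolute value, then $\mathbb P[Z\le2]\ge1/28$.*

*Proof.* Let $v=\mathbb EZ^2$. If $v\le1$, use Chebyshev's inequality. Otherwise $\mathbb EZ^4\le3v^2+4v\le7v^2$. The Hölder and Cauchy–Schwarz inequalities give

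$$\sqrt{v/7}\le\frac{v^{3/2}}{(\mathbb EZ^4)^{1/2}}\le\mathbb E|Z|=2\,\mathbb E(-Z)_+\le2\sqrt{v\,\mathbb P[Z<0]}.\qquad\square$$

**Lemma B.2** (Reduction to Finite Supports). *Suppose $D\le N$, and let $A$ be a set of samples with $\mathbb P[S\in A]\ge\delta$. There are finitely supported distributions $\tilde P_1,\dots,\tilde P_K$ such that:*

1. *$\tilde{\mathbb P}(A)\ge\delta/4$, where $\tilde{\mathbb P}=\prod_i\tilde P_i^{n_i}$.*
2. *For all $i$ and all $h,h'\in\mathcal H$, both $|R_{\tilde P_i}(h)-R_{P_i}(h)|$ and $|\tilde P_i(h\ne h')-P_i(h\ne h')|$ are at most $1/(2N)$.*
3. *$\mathcal H$ has at most $e^{cD}$ labelings on the union of the supports.*

*Proof.* Let $\tilde P_i$ be the empirical distribution of $T=\lceil c'N^4\rceil$ independent draws from $P_i$. Property 2 fails with probability at most $16K(T+1)^{2d}e^{-T/(128N^2)}$. Since $K$, $d$ and $\ln(1/\delta)$ are at most $N$, this is at most $\delta/4$ for large $c'$.

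A sample from $\tilde{\mathbb P}$ is obtained by drawing $n_i$ uniform indices in $[T]$ for each source. With probability at least $1-N^2/T\ge1/2$, no index repeats within a source. Conditionally on this, and averaging over the $\tilde P_i$, the sample has the law of $S$. Thus $\mathbb E\,\tilde{\mathbb P}(A)\ge\delta/2$.

Realizations that violate Property 2 contribute at most $\delta/4$ to this expectation. So some realization satisfies Properties 1 and 2. Property 3 holds because $(KT+1)^d\le e^{cD}$. $\square$

### B.2. The Optimistic Bound

For $\lambda\in(0,1]$ and $t\in[0,1]$, define

$$\psi_i(\lambda,t)=\min\big\{\lambda n_it,\ \max\{1,\ n_it^{2-\beta_i}/C\}\big\}.$$

This function is nondecreasing in $t$.

**Lemma B.3.** *Suppose $\tilde P_i$ satisfies Property 2 of Lemma B.2, and let $t=\mathcal E_{P_i}(h)\ge2/N$. Then*

$$\tilde{\mathbb E}\,e^{-\lambda\Delta_i(h)}\le e^{-c\,\psi_i(\lambda,t)}.$$

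*Proof.* Write $n=n_i$ and $\beta=\beta_i$. By the RBCC, some $h^*\in\mathcal H_{P_i}$ has $P_i(h\ne h^*)\le Ct^\beta+1/(2N)$. Under $\tilde P_i$, the variable $\xi=\ell_h-\ell_{h^*}\in\{-1,0,1\}$ has mean $\mu$ and second moment $v$ satisfying

$$t/2\le\mu\le v\le Ct^\beta+1/N\le2Ct^\beta.$$

The variable $X=L_i(h)-L_i(h^*)$ is a sum of $n$ independent copies of $\xi$, and $\Delta_i(h)\ge X_+$. We bound $\tilde{\mathbb E}e^{-\lambda X_+}$ in two ways.

First let $\lambda'=\min\{\lambda,\mu/(2v)\}$. Since $\lambda X_+\ge\lambda'X$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\tilde{\mathbb E}e^{-\lambda X_+}\le(1-\lambda'\mu+\lambda'^2v)^n\le e^{-\lambda'n\mu/2}\le\exp\Big(-\tfrac1{32}\min\{\lambda nt,\ nt^{2-\beta}/C\}\Big).\tag{5}$$

For the second bound there are two cases.

- If $nt\ge8$, Lemma B.1 applied to $n\mu-X$ gives $\tilde{\mathbb P}[X\ge nt/4]\ge1/28$. Hence $\tilde{\mathbb E}e^{-\lambda X_+}\le1-\frac1{28}(1-e^{-\lambda nt/4})$.
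- If $nt<8$, condition on the number of nonzero summands. Each of them is $+1$ with probability at least $1/2$, independently. If there is at least one, then $X\ge1$ with conditional probability at least $1/4$. Hence $\tilde{\mathbb E}e^{-\lambda X_+}\le1-\frac14(1-e^{-\lambda})(1-e^{-nt/2})$.

In both cases $\tilde{\mathbb E}e^{-\lambda X_+}\le e^{-c\min\{\lambda nt,1\}}$. Taking the better of this bound and (5) proves the lemma. $\square$

**Lemma B.4.** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$\sum_i\psi_i\Big(\frac D{D+\Delta(h)},\ \mathcal E_{P_i}(h)\Big)\le cD.$$

*Proof.* The left side is at most $N$, so assume $D\le N$. Let $A$ be the set of samples on which it exceeds $c_*D$ for some $h$, where $c_*$ is a large constant. Suppose that $\mathbb P(A)\ge\delta$, and apply Lemma B.2.

For $\tau\in\{0,\dots,N\}$, put $\lambda_\tau=D/(D+\tau)$. Among the hypotheses with $\sum_i\psi_i(\lambda_\tau,\mathcal E_{P_i}(h))>c_*D$, choose one representative of each labeling of the supports. Call the resulting set $\mathcal F_\tau$. For every sample in $A\cap\operatorname{supp}\tilde{\mathbb P}$, there are $\tau$ and $h\in\mathcal F_\tau$ with $\Delta(h)=\tau$.

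Fix $\tau$ and $h\in\mathcal F_\tau$. Sources with $\mathcal E_{P_i}(h)<2/N$ contribute at most $2$ to the sum of the $\psi_i$. By independence and Lemma B.3,

$$\tilde{\mathbb P}[\Delta(h)=\tau]\le e^{\lambda_\tau\tau}\prod_i\tilde{\mathbb E}e^{-\lambda_\tau\Delta_i(h)}\le\exp\big(D-c(c_*D-2)\big).$$

There are at most $(N+1)e^{c'D}$ pairs $(\tau,h)$. For large $c_*$, a union bound gives $\tilde{\mathbb P}(A)<\delta/4$, which contradicts Lemma B.2. $\square$

*Proof of Theorem 5.5.* Work on the event of Lemma B.4. Fix $h$, and put $\varepsilon=\mathcal E_Q(h)$, $t_i=t_i(\varepsilon)$ and $\lambda=D/(D+\Delta(h))$. By (2), $\sum_i\psi_i(\lambda,t_i)\le cD$.

Let $I$ be the set of $i$ with $\lambda n_it_i>\max\{1,n_it_i^{2-\beta_i}/C\}$. Then

$$|I|\le cD,\qquad\sum_{i\in I}n_it_i^{2-\beta_i}\le cCD,\qquad\sum_{i\notin I}n_it_i\le c\,(D+\Delta(h)).$$

The theorem follows from Definition 4.2. $\square$

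### B.3. Ties Between Empirical Minimizers

Theorem 5.5 allows $O(D)$ noisy sources. To reduce this number to $O(d+\ln(1/\delta))$, we use the fact that empirical minimizers are rarely far apart.

In this subsection, $P$ is a finitely supported distribution and $L(h)$ counts mistakes on a sample of size $n$. Put

$$\operatorname{dist}(h,h')=nP(h\ne h'),\qquad G(h)=nR_P(h)-L(h).$$

**Lemma B.5.** *Let $\mathcal G$ be a finite nonempty class, let $g$ be any classifier, and put $\Lambda=1+\ln|\mathcal G|$. For $a\ge\Lambda$, define*

$$\mathcal G_a=\{h\in\mathcal G:\operatorname{dist}(h,g)\le a\},\qquad M_a=\max_{h\in\mathcal G_a}|G(h)-G(g)|.$$

*Let $W_a$ be the diameter of $\arg\min_{\mathcal G_a}L$ under $\operatorname{dist}$. Set $M_a=W_a=0$ if $\mathcal G_a$ is empty. For a sample from $P^n$,*

$$\mathbb EW_a\le2\,\mathbb EM_a\le4\sqrt{a\Lambda}.$$

*Proof.* Assume that $\mathcal G_a$ is nonempty. Let $S=(z_1,\dots,z_n)$ and $F(S)=\min_{\mathcal G_a}L$. Choose minimizers $h,h'$ at distance $W_a$, and put $\xi=\ell_h-\ell_{h'}$. Then $\sum_j\xi(z_j)=0$.

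Let $S^{(j)}$ be $S$ with $z_j$ replaced by an independent $z'\sim P$. The minimum of two numbers is their mean minus half their distance. Therefore

$$F(S^{(j)})-F(S)\le\tfrac12\big[(\ell_h+\ell_{h'})(z')-(\ell_h+\ell_{h'})(z_j)\big]-\tfrac12|\xi(z')-\xi(z_j)|.$$

The left side has mean zero, and $\sum_j|\xi(z')-\xi(z_j)|\ge n|\xi(z')|$. Summing over $j$ and taking expectations gives

$$\mathbb EW_a\le\mathbb E[G(h)+G(h')]\le2\,\mathbb EM_a,$$

where the last step uses $\mathbb EG(g)=0$.

For fixed $h\in\mathcal G_a$ and $|\lambda|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda(G(h)-G(g))}\le e^{\lambda^2a}$. Hence $\mathbb EM_a\le\ln(2|\mathcal G|)/\lambda+\lambda a$ for $\lambda\in(0,1]$. Take $\lambda=\sqrt{\Lambda/a}$. $\square$

From now on, $\eta=1/256$ and $\mathrm{MI}$ denotes mutual information.

**Lemma B.6.** *Let $(S,\hat h)$ be a random pair with finitely many values, such that $S\in(\operatorname{supp}P)^n$ and $\hat h$ always minimizes $L$ over $\mathcal H$. Fix a classifier $g$. Call a value $s$ of $S$ **decisive** if*

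$$\mathbb P[\hat h(x)\ne g(x)\mid S=s]\ge3/4\quad\text{for some }x.$$

*Suppose that the law of $S$ is within total variation $\eta$ of $P^n$, and that $S$ is decisive with probability at most $\eta$. Then some value $h$ of $\hat h$ satisfies*

$$n\,\mathcal E_P(h)\le c\,(1+\mathrm{MI}(S;\hat h)).$$

*Proof.* **Step 1: a small class that contains two minimizers.** Let $\pi$ be the law of $\hat h$, let $\pi_s$ be its law given $S=s$, and put $J=\mathrm{MI}(S;\hat h)=\mathbb E\,\mathrm{KL}(\pi_S\|\pi)$. Call $s$ *good* if it is not decisive and $\mathrm{KL}(\pi_s\|\pi)\le J/\eta$. By Markov's inequality, $S$ is good with probability at least $1-2\eta$.

Fix a good $s$. For any set $\mathcal B$, data processing gives $\mathrm{KL}(\pi_s\|\pi)\ge\pi_s(\mathcal B)\ln(1/\pi(\mathcal B))-\ln2$. Hence

$$\pi_s(\mathcal B)\ge1/8\quad\Longrightarrow\quad\pi(\mathcal B)\ge p:=\exp(-8(J/\eta+1)).\tag{6}$$

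Fix any $h$, and draw $h'\sim\pi_s$. The variable $nP(h\ne g,\ h'=g)$ lies in $[0,\operatorname{dist}(h,g)]$ and is at most $\operatorname{dist}(h,h')$. Its mean is at least $\operatorname{dist}(h,g)/4$, because $s$ is not decisive. So the set

$$\mathcal B(s,h)=\{h'\in\operatorname{supp}\pi_s:\ \operatorname{dist}(h,h')\ge\operatorname{dist}(h,g)/8\}$$

has $\pi_s$-probability at least $1/8$.

Independently of $S$, draw two batches of $\lceil\ln(1/\eta)/p\rceil$ independent hypotheses from $\pi$. By (6), the first batch meets $\operatorname{supp}\pi_s$ with probability at least $1-\eta$. Given its first element $h$ in that set, the second batch meets $\mathcal B(s,h)$ with probability at least $1-\eta$. Every element of $\operatorname{supp}\pi_s$ minimizes $L$ on $s$.

By averaging, we can fix the union $\mathcal G\subseteq\operatorname{supp}\pi$ of the two batches so that the event

$$\exists\,h,h'\in\mathcal G\cap\arg\min_{\mathcal H}L:\qquad\operatorname{dist}(h,h')\ge\operatorname{dist}(h,g)/8\tag{7}$$

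has probability at least $1-4\eta$ under the law of $S$. It then has probability at least $1-5\eta$ under $P^n$. Moreover, $\Lambda=1+\ln|\mathcal G|\le c(1+J)$. In the remaining steps the sample is drawn from $P^n$.

**Step 2: these minimizers are close to $g$.** Put $a_j=2^ja_0$, where $a_0=c'\Lambda$. For a pair as in (7), let $\bar a=\max\{\operatorname{dist}(h,g),\operatorname{dist}(h',g)\}$. The triangle inequality gives $\bar a\le9\operatorname{dist}(h,h')$.

Suppose that $a_{j-1}<\bar a\le a_j$ for some $j\ge1$. Then both hypotheses minimize $L$ over $\mathcal G_{a_j}$, so $W_{a_j}\ge a_j/18$. By Lemma B.5 and Markov's inequality, the probability that this happens for some $j$ is at most

$$\sum_{j\ge1}72\sqrt{\Lambda/a_j}\le\eta,$$

provided $c'$ is large. So, with probability at least $1-6\eta$, the set $\mathcal G_{a_0}$ contains a minimizer $h$ of $L$ over $\mathcal H$.

**Step 3: small excess risk.** Let $h^*$ minimize $R_P$ over $\mathcal H$. By Lemma B.5, $M_{a_0}\le2\sqrt{a_0\Lambda}/\eta$ with probability at least $1-\eta$. By Lemma B.1, $G(g)-G(h^*)\le2$ with probability at least $1/28$.

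Since $1/28>7\eta$, some sample satisfies both inequalities and the conclusion of Step 2. On that sample $L(h)\le L(h^*)$, so

$$n\,\mathcal E_P(h)\le G(h)-G(h^*)\le M_{a_0}+2\le c(1+J).\qquad\square$$

### B.4. The Upper Bound for ERM

*Proof of Theorem 5.1.* Put $k=c_*(d+\ln(1/\delta))$ and $B=c_*CD$ for a large universal constant $c_*$. If $D>N$, then $r(k,B)=1$ and there is nothing to prove. So assume $D\le N$.

For $\varepsilon\in[0,1]$, let $A_\varepsilon$ be the set of samples for which some $h\in\mathcal H$ has $\Delta(h)=0$ and $\mathcal E_Q(h)\ge\varepsilon$. We show that

$$\mathbb P(A_\varepsilon)>\delta\quad\Longrightarrow\quad\Phi_k(\varepsilon)\le B.\tag{8}$$

This gives $\mathbb P(A_\varepsilon)\le\delta$ for every $\varepsilon>r(k,B)$. The theorem then follows by letting $\varepsilon$ decrease to $r(k,B)$.

Assume that $\mathbb P(A_\varepsilon)>\delta$, and write $t_i=t_i(\varepsilon)$. Then $A_\varepsilon$ meets the event of Lemma B.4. By (2), $\sum_i\psi_i(1,t_i)\le cD$. Since $n_it_i^{2-\beta_i}/C\le n_it_i$, this implies

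$$\sum_i\min\{1,n_it_i\}\le cD,\qquad\sum_in_it_i^{2-\beta_i}\le cCD.\tag{9}$$

**Conditioning on Agreement.** Apply Lemma B.2 to $A_\varepsilon$. Among the hypotheses with $\mathcal E_Q(h)\ge\varepsilon$, choose one representative of each labeling of the supports. The resulting set $\mathcal F$ has $\ln|\mathcal F|\le cD$.

Let $S$ have the law $\nu=\tilde{\mathbb P}(\,\cdot\mid A_\varepsilon)$. Choose $\hat h=\hat h(S)\in\mathcal F$ with $\Delta(\hat h)=0$. Let $\nu_i$ be the law of $S_i$, and put $\bar\nu=\prod_i\nu_i$ and $\kappa=\ln(4/\delta)$. Because $\tilde{\mathbb P}$ is a product measure,

$$\mathrm{KL}(\nu\|\bar\nu)+\sum_i\mathrm{KL}(\nu_i\|\tilde P_i^{n_i})=\mathrm{KL}(\nu\|\tilde{\mathbb P})=\ln\frac1{\tilde{\mathbb P}(A_\varepsilon)}\le\kappa.\tag{10}$$

Put $J_i=\mathrm{MI}(S_i;\hat h)$. Subadditivity of conditional entropy gives

$$\sum_iJ_i\le\mathrm{KL}(\nu\|\bar\nu)+\mathrm{MI}(S;\hat h)\le\kappa+\ln|\mathcal F|\le cD.\tag{11}$$

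**Few Sources Are Decisive.** For each $x$, let $g(x)$ be a most likely value of $\hat h(x)$. Then $\mathbb P[\hat h(x)\ne g(x)]\le1/2$. Define decisive values of $S_i$ as in Lemma B.6, for the pair $(S_i,\hat h)$ and this $g$. Let $V$ be the number of $i$ for which $S_i$ is decisive. Its mean $v$ is the same under $\nu$ and $\bar\nu$. We claim that

$$v\le256(\kappa+7d).\tag{12}$$

For each decisive value $s$ of $S_i$, fix a point $x_i(s)$ that witnesses it, and put

$$f_i(h,s)=\mathbb 1[h(x_i(s))\ne g(x_i(s))].$$

Put $f_i(h,s)=0$ for all other $s$. Define

$$\bar f_i(h)=\mathbb E_{s\sim\nu_i}f_i(h,s),\qquad Z=\max_{h\in\mathcal F}\sum_i\big(f_i(h,S_i)-\bar f_i(h)\big).$$

Decisiveness gives $\mathbb E_\nu\sum_if_i(\hat h,S_i)\ge3v/4$. The choice of $g$ gives $\mathbb E_\nu\sum_i\bar f_i(\hat h)\le v/2$. Hence $\mathbb E_\nu Z\ge v/4$.

Under $\bar\nu$, the samples $S_i$ are independent. Let $\lambda=1/32$, and let $\sigma_i$ be independent uniform signs. Symmetrization gives

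$$\mathbb E_{\bar\nu}e^{\lambda Z}\le\mathbb E_{\bar\nu}\mathbb E_\sigma\exp\Big(2\lambda\max_{h\in\mathcal F}\sum_i\sigma_if_i(h,S_i)\Big).$$

Given $S$, the binary vectors $(f_i(h,S_i))_i$ are supported on $V$ coordinates. By Sauer's lemma, their number is at most

$$\sum_{j\le d}\binom Vj\le\lambda^{-2d}(1+\lambda^2)^V.$$

Each vector contributes at most $e^{2\lambda^2V}$ to the inner expectation. Since $V$ is a sum of independent indicators under $\bar\nu$,

$$\mathbb E_{\bar\nu}e^{\lambda Z}\le\lambda^{-2d}\,\mathbb E_{\bar\nu}e^{3\lambda^2V}\le\lambda^{-2d}\exp\big((e^{3\lambda^2}-1)v\big)\le\lambda^{-2d}e^{4\lambda^2v}.$$

Change of measure and (10) now give $\lambda v/4\le\kappa+2d\ln(1/\lambda)+4\lambda^2v$. Substituting $\lambda=1/32$ proves (12).

**The Remaining Sources Count as Noiseless.** Define

$$I=\big\{i:\ \mathrm{KL}(\nu_i\|\tilde P_i^{n_i})>2\eta^2\ \text{ or }\ \mathbb P[S_i\text{ is decisive}]>\eta\big\}.$$

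By (10) and (12), $|I|\le\kappa/(2\eta^2)+v/\eta\le k$.

Fix $i\notin I$. By Pinsker's inequality, Lemma B.6 applies to $(S_i,\hat h)$ with $P=\tilde P_i$. It gives some $h\in\mathcal F$ with $n_i\mathcal E_{\tilde P_i}(h)\le c(1+J_i)$. By (2) and Property 2 of Lemma B.2, every $h\in\mathcal F$ has $\mathcal E_{\tilde P_i}(h)\ge t_i-1/N$. Hence $n_it_i\le c'(1+J_i)$ with $c'\ge1$.

Considering the cases $n_it_i\le1$ and $n_it_i>1$ separately, we get

$$n_it_i\le c'\big(\min\{1,n_it_i\}+J_i\big).$$

By (9) and (11), it follows that $\sum_{i\notin I}n_it_i\le cD$. The second bound in (9) controls the sources in $I$. Thus $\Phi_k(\varepsilon)\le B$, which proves (8). $\square$

*Proof of Corollary 5.2.* For the upper bounds, use Theorem 5.1 with $\delta=1/4$, so that $k=O(d)$ and $B=O(Cd\ln N)$. We always have $\Phi_k(\varepsilon)\ge Nt_1(\varepsilon)^{2-\beta}$. If $K\ge2k$, we also have $\Phi_k(\varepsilon)\ge Nt_1(\varepsilon)/2$. Solving for $\varepsilon$ gives the two rates.

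For the lower bounds, put $u=c_3d\ln N/N$ for a small constant $c_3\le1/2$. Since $d\le\sqrt N$, we have $u\le N^{-1/4}$. We apply Theorem 4.3 with $\varepsilon=\min\{1,\alpha+Ct^{1/\rho}\}$, where $t$ is chosen below. Then $t_i(\varepsilon)\le t$ and $\varepsilon\ge(\alpha+t^{1/\rho})/2$.

- For the first rate, take $t=u$, $q=N^{1/4}$ and $I=\emptyset$. The left side of (3) is at most $\frac14\ln N+c_3d\ln N$, and the right side is $d\ln N/256$.
- For the second rate, take $t=u^{1/(2-\beta)}\le N^{-1/8}$, $q=N^{\beta/8}$ and $I=[K]$. Then $t\le t^\beta\le1/q$, so $qt^2\le t^{2-\beta}$. The left side of (3) is at most $2(K+1)\ln N+c_3d\ln N$, and the right side is $\beta d\ln N/512$.

In both cases $q\ge2$ and (3) hold once $c_2,c_3$ are small and $d_0$ is large, depending only on $\beta$. $\square$

## C. Discussions about the Proof Techniques

### C.1. The Lower Bound

The construction of Zou et al. (2026) places all sources on one shattered set. The noisy sources then choose their empirical minimizers independently on the same points, and nothing makes them agree. Our construction gives them separate blocks and links the blocks only through rarely chosen hyperplanes. We analyze it by the standard $\chi^2$ method for mixtures (Ingster & Suslina, 2003). The idea of balancing a sum of source contributions comes from Hanneke & Kpotufe (2022).

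### C.2. The Upper Bound

The usual Bernstein argument gives (5), which leads to the terms $n_it_i^{2-\beta_i}$. Our first gain comes from the second bound in Lemma B.3: once $n_it_i\ge1$, even a very noisy source rejects a fixed poor hypothesis with constant probability. A union bound then limits the number of noisy sources to $O(d\ln N)$ at constant confidence.

Our second gain removes this logarithm. Consider a source whose law is barely changed by conditioning on agreement. By Lemma B.6, it either counts as noiseless or strongly influences the label of the common minimizer at some point. The VC dimension limits how many sources can have such influence.

Several ingredients are known. Lemma B.1 is the fourth moment method (Berger, 1997). The small diameter of sets of empirical minimizers was studied by Caponnetto & Rakhlin (2006) and Kur et al. (2023), and replacing one example is a standard device in stability arguments (Bousquet & Elisseeff, 2002). The conditioning step (10) is familiar from parallel repetition (Raz, 1998). Step 1 of Lemma B.6 adapts the sampling idea of Harsha et al. (2010), and the use of mutual information to control overfitting follows Xu & Raginsky (2017).
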